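# A Sharp Identifiability Threshold for Noisy Partial Labelers with Attribute-Level Accuracies

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial labelers, such as attribute detectors, vote for sets of classes. Combining them without ground truth is justified only if their votes determine their accuracies. We settle this question, in the worst case, for conditionally independent detectors that each have one unknown sensitivity and one unknown specificity. Suppose that every two classes differ in at least three attributes and that all accuracies are known to exceed $2-\sqrt2\approx0.586$. Then the votes determine the joint distribution of votes and true labels. This holds for every number of classes and every class balance, with no exceptional parameters and no label swapping. Both constants are optimal. Two differing attributes do not suffice for all class balances. Under any lower accuracy floor, self-dual codes give indistinguishable models whose classes differ in arbitrarily many attributes. The positive result extends to multi-valued partial labelers with uniform mistakes and a regularity condition on their label sets. It rests on a new rigidity theorem for tensors supported on error-correcting codes. For symmetric noise, we also give a convex estimator that tolerates failures shared by unknown small groups of labelers, provided that the classes are correspondingly farther apart.

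## 1 INTRODUCTION

Programmatic weak supervision builds training sets from the votes of imperfect heuristics (Ratner et al., 2016). Yu, Ding, and Bach (2022) extended it to *partial labeling functions* (PLFs), which vote for sets of classes. Their motivating case is a collection of attribute detectors, together with a table of the attributes of each class. Every detector splits the classes in its own way, so a few reusable detectors can supervise a very large label space.

This approach requires that accuracies can be learned from votes alone. For ordinary labelers, the classical answer is that three are enough. For PLFs, Yu et al. proved identifiability when the labelers can be divided into three groups, two of which can each single out every class. Their guarantee is generic, so it excludes an unspecified set of parameters. It holds only up to a permutation of the classes. It also requires at least $2\log_2k+1$ detectors for $k$ classes, because it pools partial labelers until they act like ordinary ones.

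The natural analog of the classical condition asks for much less: each *pair* of classes should be distinguished by three labelers, and different pairs may use different labelers. We determine when this is enough. We study the model of Yu et al. with accuracies shared among the classes that a labeler cannot tell apart. For a detector, this means one sensitivity and one specificity. Some such restriction is needed. If accuracies vary freely by class, no constant number of labelers per pair suffices, even under an accuracy floor arbitrarily close to one (Proposition 1).

First, we prove that three detectors per pair suffice at every parameter value when accuracies are known to exceed $2-\sqrt2$ (Theorem 1). A suitable table therefore needs only $\log_2k+\log_2\log_2k+O(1)$ detectors. The theorem covers a family of PLFs that includes every codomain in the experiments of Yu et al. For PLFs that partition the classes into three or more groups, beating chance is enough.

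Second, we show that both constants are exact for detectors (Theorem 2). In particular, beating chance is not enough for detectors, however far apart the classes are. Two models can agree on all votes and disagree about the labels, because one class balance is a rescaled Fourier transform of the other. This ambiguity requires attributes that cross, so it does not appear with tree-structured labelers.

Third, we prove the underlying fact about tensors (Theorem 3). If local changes of basis carry one tensor supported on a code of distance three to another, then on the symbols in use they are orthogonal up to diagonal scaling. The convexity argument in its proof also gives a convex estimator for symmetric noise with unknown dependencies (Theorem 4).

## 2 RELATED WORK

Label models descend from that of Dawid and Skene (1979). Their identifiability is usually derived from the theorem of Kruskal (1977) by grouping variables, as in Allman et al. (2009) and Yu et al. (2022). Kruskal's condition requires two groups of rank greater than $k/2$, so this route needs about $2\log_2k$ binary labelers. Those generic results allow class-specific accuracies, and they do not imply identifiability on the measure-zero subfamily studied here. For unrestricted mixtures, Gordon et al. (2024) give a nongeneric guarantee from $2k-1$ observables that each distinguish all components. Ratner et al. (2019) treat coarse labelers that follow a common tree.

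Describing a detector by its true and false positive rates is standard in zero-shot learning (Jayaraman and Grauman, 2014). In psychometrics, the same model is called the basic local independence model (Doignon and Falmagne, 1999) or the two-parameter restricted latent class model. Stefanutti et al. (2012) test its local identifiability. Xu (2017) and Gu and Xu (2020) obtain global results from the partial order that a skill structure induces on the classes. Lin and Xu (2026) remove the need for single-skill items, with sufficient conditions on blocks of items. We assume no order or block structure.

In population recovery, one learns a sparse distribution on bit strings from noisy samples (De et al., 2016). Lovett and Zhang (2017) allow unknown flip rates, with the same rate in both directions. Wagner et al. (2022) show that the syndromes of a linear code of distance $2\ell+1$ identify additive noise with $\ell$-wise correlations. Our main theorem allows nonlinear codes and asymmetric noise. The accuracy threshold comes from the asymmetry.

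In tensor language, our model is a Tucker decomposition with a sparse core. Ribot et al. (2025) prove generic uniqueness for a different family of structured cores, assuming orthogonal factors. Here orthogonality is a conclusion. Our proofs borrow the convexity of norms along group orbits (Kempf and Ness, 1979), the fact that tensors with separated supports have diagonal marginals (see Franz, 2002), and the role of total support in matrix scaling (Sinkhorn and Knopp, 1967). We also adapt the minimal-support technique that Rains (1999) and Van den Nest et al. (2005) developed for stabilizer codes and states. Nonnegativity takes the place of the stabilizer group.

## 3 IDENTIFIABILITY OF PLFs

We first describe the PLFs that we cover (Section 3.1). We then define the label model and state our identifiability results (Section 3.2), before turning to estimation (Section 3.3).

### 3.1 Partial Labeling Functions

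Let $\mathcal Y$ be a set of $k$ classes. A PLF $G_i$ either abstains or outputs a label set from a family $T_i$ of subsets of $\mathcal Y$. As in Yu et al., each class belongs to some but not all members of $T_i$.

Two classes have the same *type* for $G_i$ if they belong to the same members of $T_i$. Otherwise, $G_i$ *separates* them. Let $Q_i$ be the set of types, and let $N_{ia}\subset T_i$ consist of the label sets that contain the classes of type $a$. The *signature* of a class is its vector of types in $Q_1\times\dots\times Q_n$. The table of signatures has *distance at least $d$* if every two classes are separated by at least $d$ PLFs.

We call $G_i$ *regular* if two conditions hold:

1. The indicator vectors of the sets $N_{ia}$, $a\in Q_i$, are linearly independent in $\mathbb R^{T_i}$.
2. If the all-ones vector is a linear combination of them, its coefficients are nonnegative.

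Two types $a,b$ are *opposite* if $N_{ia}$ and $N_{ib}$ are complementary. A regular PLF has at most one opposite pair, and we name its members $0$ and $1$.

**Example 1.** A PLF whose label sets partition $\mathcal Y$ is regular, and its types are the parts. If there are two parts, we call it a *detector*, and its types are opposite. If there are more, it has no opposite pair. Label sets may also overlap. Three of the PLFs listed by Yu et al. have overlapping label sets, and direct inspection shows that all three are regular.

### 3.2 Label Model

**Joint Distribution.** The label $Y$ is drawn from a class balance $\pi$, which may have zero entries. Given $Y$, the PLFs are independent, and $G_i$ votes with probability $\beta_i\in(0,1]$. If it votes and $Y$ has type $a$, it outputs a uniform member of $N_{ia}$ with probability $\alpha_{ia}$, and otherwise a uniform member of $T_i\setminus N_{ia}$. We write $\Theta=(\pi,\alpha,\beta)$.

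**Accuracy Floors.** Prior knowledge about the labelers takes the form of floors $f_{ia}\in(0,1)$. The parameter space consists of all $\Theta$ with $f_{ia}<\alpha_{ia}\le1$. We call the floors *safe* if every opposite pair satisfies

$$\frac{f_{i0}}{1-f_{i0}}\cdot\frac{f_{i1}}{1-f_{i1}}\ \ge\ 2, \tag{1}$$

and every other type has a floor of at least chance, $f_{ia}\ge|N_{ia}|/|T_i|$. For equal floors, (1) reads $f\ge2-\sqrt2$. Unequal floors accommodate rules with low recall. For instance, floors of $0.95$ on specificity and $0.10$ on sensitivity are safe.

**Identifiability.** Our main result is the following.

**Theorem 1.** *Suppose that the PLFs are regular, the floors are safe, and the table has distance at least three. If two parameter values give the same distribution $P(G)$, then they have the same class balance, the same propensities $\beta$, and the same accuracy on every type of positive probability. In particular, they give the same $P(G,Y)$.*

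The proof is in Appendix C. It never uses that the two parameter values have the same set of signatures. Thus, among tables of distance at least three, the votes of detectors also determine how many classes are present and which attributes each one has.

The next theorem shows that neither constant can be improved.

**Theorem 2.** *Suppose that all PLFs are detectors.*

*(a) If some two classes are separated by at most two detectors, then for any floors there are two parameter values, with class balances supported on those classes, that give the same $P(G)$ and different $P(G,Y)$.*

*(b) Let $f_0,f_1\in(0,1)$ violate (1). For every $d$, there is a table of distance at least $d$ and two parameter values, respecting the floors $f_0,f_1$ on every detector, that give the same $P(G)$ and have different, strictly positive class balances.*

The proof is in Section 4.1. Under safe floors, a table of detectors therefore determines $P(G,Y)$ at all parameter values exactly when it is a single-error-correcting code. By the Hamming bound and shortened Hamming codes, the least possible number of detectors is $\log_2k+\log_2\log_2k+O(1)$. For example, 15 detectors can handle 2,048 classes, whereas the condition of Yu et al. requires at least 23.

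**Rigidity.** Call a real tensor $\psi\in\mathbb R^{U_1\times\dots\times U_n}$ *coded* if it is nonzero and any two points of its support differ in at least three coordinates. It *uses* the symbol $a\in U_i$ if some point $x$ of its support has $x_i=a$. Call a square matrix $g$ *scaled orthogonal* if $D'gD^{-1}$ is orthogonal for some positive diagonal matrices $D,D'$.

**Theorem 3.** *Let $\psi$ and $\psi'$ be coded tensors that use all of their symbols. If $\psi'=(g_1\otimes\dots\otimes g_n)\psi$ with every $g_i$ real and invertible, then every $g_i$ is scaled orthogonal.*

The proof is in Appendix B. In our application, $\psi$ and $\psi'$ are two candidate class balances, and $g_i$ converts one candidate confusion matrix into the other. Uniform mistakes leave room for a rotation only between opposite types. If any such rotation occurs, nonnegativity forces at least three of them to be by $45^\circ$. Condition (1) is exactly what excludes that angle.

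### 3.3 Learning

**Marginal Likelihood.** Theorem 1 has no exceptional set, so the estimator of Yu et al., restricted to our model, converges uniformly at the parametric rate.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\mathcal K$ be a compact set of parameter values with strictly positive class balances. Let $\hat\Theta$ maximize the marginal likelihood of $m$ independent vote vectors over $\mathcal K$. There is a constant $C$, depending on $\mathcal K$ and the PLFs, such that $\mathbb E_\Theta\|\hat\Theta-\Theta\|^2\le C/m$ for all $\Theta\in\mathcal K$ and all $m$.*

**Shared Failures.** When noise is symmetric, estimation can be made convex and independence can be relaxed. Consider PLFs that partition the classes into $q_i\le q$ parts and never abstain. Each nonempty set $F$ of at most $\ell$ PLFs fails independently with unknown probability $1-e^{-s_F^*}$, where $s_F^*\ge0$. Each PLF that belongs to a failed set outputs an independent uniform label set, and the others are correct. The nonzero rates describe the dependency structure.

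Regard distributions of votes as vectors indexed by $Q_1\times\dots\times Q_n$. Let $\Pi_F$ average over the coordinates in $F$, and put $q_F=\prod_{i\in F}q_i$. For the empirical distribution $\hat P$ of $m$ independent vote vectors, define

$$K(s)=\sum_Fs_F\big(q_F^{-1}I-\Pi_F\big),\qquad \hat Z(s)=\big\|e^{K(s)}\hat P\big\|_2^2 .$$

This objective involves neither the table nor the class balance.

**Theorem 4.** *In the shared-failure model, $\hat Z$ is convex. Suppose that the table has distance at least $2\ell+1$. Let $p_0$ be the probability that no set fails, and put $L=(2q\sqrt n)^\ell$. If $\varepsilon,\delta\in(0,1/2]$ and*

$$m\ \ge\ \frac{72\,k\,L^2\,(1+\log(1/\delta))}{p_0^2\,\varepsilon^2},$$

*then with probability at least $1-\delta$, the minimum of $\hat Z$ is attained and every minimizer satisfies $\|\hat s-s^*\|_1\le\varepsilon$.*

Both proofs are in Appendix D. For fixed $q$ and $\ell$, with $n=O(\log k)$ and $p_0\ge e^{-O(n)}$, the sample size and the cost of evaluating $\hat Z$ and its gradient are polynomial in $k$.

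## 4 SHARPNESS RESULTS

We now construct indistinguishable models. Section 4.1 proves Theorem 2, and Section 4.2 examines two modeling assumptions. Throughout, $\beta_i=1$.

### 4.1 Distance and Accuracy

*Proof of Theorem 2.* (a) Suppose that two classes are separated by exactly $d\le2$ detectors. Put all mass on these classes and fix the other detectors. The class balance and the remaining accuracies range over an open box of dimension $2d+1$. Distinct points of the box give distinct $P(G,Y)$. However, $P(G)$ is determined by the law of the $d$ separating votes, which has $2^d-1<2d+1$ degrees of freedom. By invariance of domain, this continuous map is not injective.

(b) Choose $a\in(f_0,1)$ and $b\in(f_1,1)$ with $ab=2(1-a)(1-b)$. Let the table be a binary self-dual code $\mathcal C$ of distance at least $d$. The Reed–Muller code $\mathrm{RM}(t,2t+1)$ is self-dual and has distance $2^{t+1}$ (MacWilliams and Sloane, 1977).

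Give every detector the accuracies $(1,b)$ in the first model and $(a,1)$ in the second. With columns indexed by types, the confusion matrices are

$$A=\begin{pmatrix}1&1-b\\0&b\end{pmatrix},\qquad A'=\begin{pmatrix}a&0\\1-a&1\end{pmatrix}.$$

The choice of $a$ and $b$ gives $AD=A'D'J$, where

$$D=\operatorname{diag}\Big(a,\frac a{1-b}\Big),\qquad D'=\operatorname{diag}(1,1-a),\qquad J=\begin{pmatrix}1&1\\-1&1\end{pmatrix}.$$

A self-dual code contains the all-ones word $\mathbf 1$. Its indicator vector $1_{\mathcal C}$ therefore satisfies

$$(J^{\otimes n}1_{\mathcal C})(x)=\sum_{c\in\mathcal C}(-1)^{x\cdot(\mathbf 1+c)}=|\mathcal C|\,1_{\mathcal C}(x).$$

Hence $A^{\otimes n}D^{\otimes n}1_{\mathcal C}=|\mathcal C|\,A'^{\otimes n}D'^{\otimes n}1_{\mathcal C}$. After normalization, the class balances

$$\pi(c)\propto(1-b)^{-|c|},\qquad \pi'(c)\propto(1-a)^{|c|}$$

give the same $P(G)$, where $|c|$ is the Hamming weight. The first increases with $|c|$ and the second decreases. ∎

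**Example 2.** Take 16 classes whose eight attributes form the extended Hamming code, which has distance four. In the first model, every detector has specificity $1$ and sensitivity $2-\sqrt2$. In the second, these values are exchanged. With the class balances above, the votes have the same distribution. Yet the class with all eight attributes has probability about $71\%$ in the first model and $0.06\%$ in the second. When all detectors fire, the first model is certain of the label, while the posterior of the second is uniform over all 16 classes.

### 4.2 Shared Accuracies and Uniform Mistakes

Neither of these assumptions can be exchanged for a higher accuracy floor.

**Proposition 1.** *Let $\varepsilon\in(0,1/2)$.*

*(a) For every $d$, there are a table of detectors of distance at least $d$ and class-specific accuracies of at least $1-\varepsilon$ under which two different positive class balances give the same $P(G)$.*

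*(b) There is a table of distance at least three, whose PLFs each partition the classes into three parts, on which two different confusion matrices with diagonal at least $1-\varepsilon$ and nonuniform mistakes give the same $P(G)$.*

*Proof.* (a) Write votes as $\pm1$, fix an integer $n_0\ge4/\varepsilon$, and let $\phi(G)=\operatorname{Re}\prod_{j\le n_0}(1+\mathrm iG_j)$. Under a product distribution with means $\mu_j$, the expectation of $\phi$ is a positive multiple of $\cos\sum_j\arctan\mu_j$.

Fix $v\in\{\pm1\}^{n_0}$ and let each $v_j\mu_j$ range over $[1-2\varepsilon,1]$. The sum of arctangents covers an interval of length at least $n_0\varepsilon\ge4$, so the cosine vanishes somewhere. This gives a product distribution $P_v$, with accuracies at least $1-\varepsilon$ for the signature $v$, that is orthogonal to $\phi$. Since $\phi\ne0$, the $P_v$ span at most $2^{n_0}-1$ dimensions.

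The products $P_{v_1}\otimes\dots\otimes P_{v_t}$ thus span at most $(2^{n_0}-1)^t$ dimensions. A greedy code of length $n_0t$ and distance $d$ has at least $2^{n_0t}/(n_0t+1)^d$ words, which is more when $t$ is large. The distributions of its words are then linearly dependent, with coefficients that sum to zero. Adding a small multiple of these coefficients to the uniform class balance leaves $P(G)$ unchanged.

(b) Let $r\ge3$ be odd, and let $S$ be the set of nonzero squares in $\mathbb F_{3^r}$. Since $-1$ is not a square, the code $\{c\in\mathbb F_3^S:\sum_{a\in S}c_aa=0\}$ has distance at least three. Give it the uniform class balance. In one model, each PLF adds $1$ to its coordinate with probability $\eta$. In the other, it subtracts $1$ with probability $\eta$.

The Fourier transforms of both vote distributions vanish outside the dual code, whose words are $(\operatorname{Tr}(ax))_{a\in S}$ for $x\in\mathbb F_{3^r}$. Put $\omega=(-1+\mathrm i\sqrt3)/2$ and $z=1-\eta+\eta\omega$. At a dual word with $n_1$ ones and $n_2$ twos, the transforms equal $z^{n_1}\bar z^{n_2}$ and its conjugate.

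For $x\neq0$, the quadratic Gauss sum $\sum_y\omega^{\operatorname{Tr}(xy^2)}$ equals $\pm\mathrm i\,3^{r/2}$ (Lidl and Niederreiter, 1997, Chapter 5). Its imaginary part is $\sqrt3(n_1-n_2)$, so $n_1-n_2=\pm3^{(r-1)/2}$. Choose $\eta$ so that $z$ has argument $180^\circ/3^{(r-1)/2}$. Then the transforms are real and equal. For large $r$, we have $\eta\le\varepsilon$. ∎

## 5 CONCLUSION

For regular PLFs with accuracies shared within types, the classical three-labeler rule holds one pair of classes at a time, provided that the accuracy floors are safe. For detectors, the required floor is exactly $2-\sqrt2$, and self-dual codes are extremal. A user can check the structural condition by computing the minimum distance of the attribute table. An efficient algorithm with explicit sample bounds for asymmetric detectors, valid down to the threshold, remains open.

## A LIMITATIONS

Theorem 1 assumes conditional independence and accuracies shared within types, and real detectors may violate both. Theorem 2 is a worst-case statement. A particular table may be identifiable under lower floors, and some tables of distance less than three may be identifiable when all classes are known to occur. The constant in Corollary 1 is not explicit, and the corollary concerns the global maximizer of the likelihood. Theorem 4 covers only symmetric noise.

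## B PROOF OF THEOREM 3

We first treat irreducible matrices by a convexity argument. We then show that a reducible matrix must be a direct sum of irreducible ones.

**Background.** A *mode-$i$ fiber* of a tensor is a vector obtained by fixing every coordinate except $i$. A matrix is *hollow* if its diagonal is zero. We use two facts about a coded tensor $\psi$.

**(F1)** Each mode-$i$ fiber has at most one nonzero entry. These fibers therefore span the coordinate subspace $\mathbb R^V$, where $V$ is the set of symbols used in coordinate $i$. If all $g_j$ are injective, the mode-$i$ fibers of $(\bigotimes_jg_j)\psi$ span $g_i\mathbb R^V$.

**(F2)** Let $H=\sum_iH_i$, where $H_i$ is a hollow matrix acting on coordinate $i$. The Hamming balls of radius one around the support points are disjoint, so

$$\langle\psi,H\psi\rangle=0,\qquad\|H\psi\|^2=\sum_i\sum_x\psi(x)^2\,\|H_ie_{x_i}\|^2 .$$

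We may always rescale, replacing $g_i$ by $D_i'g_iD_i^{-1}$, $\psi$ by $(\bigotimes D_i)\psi$, and $\psi'$ by $(\bigotimes D_i')\psi'$. For positive diagonal matrices, this preserves supports and signs.

The *graph* of a square matrix $g$ has an edge $a\to b$ when $g_{ba}\neq0$. We call $g$ *irreducible* if it is invertible, has no zero on its diagonal, and has a strongly connected graph.

**Lemma 1.** *An irreducible matrix can be rescaled to the form $Oe^H$, where $O$ is orthogonal, $H$ is symmetric, and both $H$ and $OHO^\top$ are hollow.*

*Proof.* Put $\tilde g_{ab}=e^{x_a+y_b}g_{ab}$, and consider $\Phi=\operatorname{tr}\big[(\log\tilde g^\top\tilde g)^2\big]$. This is a continuous function of the vector $z=(x_a+y_b)_{g_{ab}\ne0}$, which ranges over a linear space.

On a sublevel set of $\Phi$, the singular values of $\tilde g$ are bounded above and away from zero. So the entries of $z$ are bounded above, and

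$$\sum_ax_a+\sum_by_b=\log|\det\tilde g|-\log|\det g|$$

is bounded. Every nonzero entry of $g$ lies on a directed cycle. Adding diagonal entries extends that cycle to a permutation whose entries in $g$ are all nonzero. Along this permutation, $z$ sums to $\sum x_a+\sum y_b$. Hence the entries of $z$ are also bounded below, and $\Phi$ attains its minimum.

Let $Oe^H$ be the polar decomposition of a minimizer $\tilde g$, and let $E$ be diagonal. Replacing $\tilde g$ by $\tilde ge^{tE}$ changes $M=\tilde g^\top\tilde g=e^{2H}$ to $e^{tE}Me^{tE}$. The derivative of $\Phi$ at $t=0$ is

$$\operatorname{tr}\big[2M^{-1}(\log M)(EM+ME)\big]=8\operatorname{tr}(EH).$$

It vanishes for every $E$, so $H$ is hollow. The same calculation for $e^{tE}\tilde g$, using $\tilde g\tilde g^\top=Oe^{2H}O^\top$, shows that $OHO^\top$ is hollow. ∎

**Lemma 2.** *Let $\psi$ and $\psi'=(\bigotimes_ig_i)\psi$ be coded, with every $g_i$ irreducible. Then $\psi$ uses all symbols, and every $g_i$ is scaled orthogonal.*

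*Proof.* Let $V$ and $V'$ be the symbols used by $\psi$ and $\psi'$ in coordinate $i$. By (F1), $g_i\mathbb R^V=\mathbb R^{V'}$. The nonzero diagonal gives $V\subseteq V'$, and dimension gives $V=V'$. No edge leaves $V$, so it contains every symbol.

Rescale so that $g_i=O_ie^{H_i}$ as in Lemma 1. Then $\psi'=Oe^H\psi$, where $O=\bigotimes O_i$ and $H=\sum H_i$. Let $\phi(t)=\|e^{tH}\psi\|^2$. Applying (F2) to each tensor gives

$$\phi'(0)=2\langle\psi,H\psi\rangle=0,\qquad\phi'(1)=2\langle\psi',OHO^\top\psi'\rangle=0 .$$

Since $\phi''(t)=4\|He^{tH}\psi\|^2\ge0$, it follows that $H\psi=0$. All symbols are used, so (F2) gives $H_i=0$ for every $i$. ∎

*Proof of Theorem 3.* Since $\det g_i\neq0$, we can relabel the symbols of $\psi'$ so that no $g_i$ has a zero on its diagonal. Call the strongly connected components of the graph of $g_i$ its *blocks*. The *height* $h(B)$ of a block is the length of the longest path from $B$ in the acyclic graph of blocks.

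Write $g_i[B,C]$ for the submatrix with rows $B$ and columns $C$. It vanishes unless $C=B$ or $h(C)>h(B)$. Each $g_i[B,B]$ is irreducible.

A *box* is a product of blocks $\mathbf B=B_1\times\dots\times B_n$, and its height is $\sum_ih(B_i)$. Restrictions to boxes satisfy

$$\psi'_{\mathbf B}=\sum_{\mathbf C}\Big(\bigotimes_ig_i[B_i,C_i]\Big)\psi_{\mathbf C}. \tag{2}$$

Choose $\mathbf B$ of maximum height among boxes with $\psi_{\mathbf B}\neq0$. Only $\mathbf C=\mathbf B$ contributes to (2). By Lemma 2, $\psi_{\mathbf B}$ uses every symbol of every $B_i$, and after rescaling each $O_i=g_i[B_i,B_i]$ is orthogonal.

Suppose that $\mathbf B$ has positive height, say $h(B_1)>0$. There is a block $L$ with $h(L)=h(B_1)-1$ and $g_1[L,B_1]\neq0$. Put $\mathbf L=L\times B_2\times\dots\times B_n$. If a box $\mathbf C$ contributes to $\psi'_{\mathbf L}$, then $h(C_1)\ge h(B_1)-1$, and $h(C_j)\ge h(B_j)+1$ whenever $j\ge2$ and $C_j\neq B_j$. By maximality, there is at most one such $j$.

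Define a matrix with rows $a\in L$ and columns $b\in B_1$ by

$$\Gamma(a,b)=\sum_{z\in B_2\times\dots\times B_n}\psi'(a,z)\,\psi'(b,z).$$

It is zero because $\psi'$ is coded. Expanding both factors by (2), the contribution of a box $\mathbf C$ to $\Gamma$ is

$$\sum_{x\in\mathbf C,\ y\in\mathbf B}\psi(x)\psi(y)\,\big(g_1[L,C_1]e_{x_1}\big)(O_1e_{y_1})^\top\prod_{j\ge2}\big\langle g_j[B_j,C_j]e_{x_j},\,O_je_{y_j}\big\rangle .$$

When $C_j=B_j$, the $j$th inner product vanishes unless $x_j=y_j$. In a nonzero summand, $x$ and $y$ therefore differ in at most two coordinates. As $\psi$ is coded, $x=y$ and $\mathbf C=\mathbf B$. Thus

$$0=\Gamma=g_1[L,B_1]\,\Lambda\,O_1^\top,$$

where $\Lambda$ is diagonal with $\Lambda_{aa}=\sum_{x\in\mathbf B:\,x_1=a}\psi(x)^2>0$. This contradicts $g_1[L,B_1]\neq0$.

So every box that meets the support of $\psi$ has height zero. Every block occurs in such a box, because $\psi$ uses all symbols. Hence every $g_i$ is block diagonal, and Lemma 2 shows that each of its blocks is scaled orthogonal. ∎

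## C PROOF OF THEOREM 1

Theorem 3 permits arbitrary rotations. The next lemma uses nonnegativity to restrict them.

**Lemma 3.** *Let $n\ge1$, and let $\psi$ and $\psi'=(\bigotimes_iO_i)\psi$ be nonnegative coded tensors on $\{0,1\}^n$, where each $O_i$ is orthogonal and has no zero entry. Then for at least three indices $i$, all entries of $O_i$ have absolute value $1/\sqrt2$. Moreover, any two coordinates take all four pairs of values on the support of $\psi$.*

*Proof.* Normalize $\|\psi\|=1$. For $S\subseteq\{1,\dots,n\}$, define a nonnegative matrix of trace one, indexed by $\{0,1\}^S$, by

$$R_S(x,y)=\sum_z\psi(x,z)\,\psi(y,z).$$

Define $R_S'$ from $\psi'$ in the same way. With $O_S=\bigotimes_{i\in S}O_i$, orthogonality gives $R_S'O_S=O_SR_S$.

If $|S|\le2$, both $R_S$ and $R_S'$ are diagonal. Since $O_S$ has no zero entry, $R'_S(x,x)=R_S(y,y)$ for all $x,y$. Thus $R_S=2^{-|S|}I$, which proves the last claim.

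For the full set of coordinates, $R_S$ has rank one. So there is a minimal set $S$ for which $W=R_S-2^{-|S|}I$ is nonzero, and $|S|\ge3$. Minimality gives

$$W(x,y)+W(x^i,y^i)=0\quad\text{whenever } i\in S\text{ and }x_i=y_i, \tag{3}$$

where $x^i$ is $x$ with coordinate $i$ flipped. Off-diagonal entries of $W$ are nonnegative. By (3), they vanish unless $x$ and $y$ differ in every coordinate. On the diagonal, (3) gives $W(x,x)=(-1)^{|x|}W(0,0)$.

For matrices $M_i=\begin{pmatrix}\sigma_i&\tau_i\\\tau_i&-\sigma_i\end{pmatrix}$, it follows that

$$\operatorname{tr}\Big(W\bigotimes_{i\in S}M_i\Big)=\lambda\prod_{i\in S}\sigma_i+\mu\prod_{i\in S}\tau_i .$$

Here $\lambda=2^{|S|}W(0,0)$, and $\mu$ is the sum of the off-diagonal entries of $W$. Those entries are nonnegative and $W\neq0$, so $(\lambda,\mu)\neq(0,0)$.

The set $S$ is also minimal for $\psi'$, with $W'=O_SWO_S^\top$. Let $(\sigma_i',\tau_i')$ be the first row of $O_iM_iO_i^\top$. The map $(\sigma_i,\tau_i)\mapsto(\sigma_i',\tau_i')$ is orthogonal. Applying the same argument to $\psi'$ yields

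$$\lambda\prod\sigma_i+\mu\prod\tau_i=\lambda'\prod\sigma_i'+\mu'\prod\tau_i' .$$

Fix $i\in S$, and view this expression as a linear map from $M_i$ to multilinear forms in the other $|S|-1\ge2$ arguments. If $\lambda\mu=0$, its kernel is one coordinate axis. If $\lambda\mu\neq0$, it is injective, and its value is a product of linear forms exactly on the two coordinate axes. The same description holds in the primed coordinates.

In both cases, some primed axis equals an unprimed axis. The orthogonal map $(\sigma_i,\tau_i)\mapsto(\sigma_i',\tau_i')$ is therefore a signed permutation. Its upper left entry is $(O_i)_{00}^2-(O_i)_{01}^2$. This cannot be $\pm1$, because $O_i$ has no zero entry. So it is zero, as claimed. ∎

*Proof of Theorem 1.* Let $\Theta$ and $\Theta'$ give the same $P(G)$. The abstention rates give $\beta=\beta'$. Regard $\pi$ and $\pi'$ as coded tensors indexed by signatures. Conditioning on all PLFs voting gives

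$$\Big(\bigotimes_iA_i\Big)\pi=\Big(\bigotimes_iA_i'\Big)\pi', \tag{4}$$

where column $a$ of $A_i$ is the distribution of the vote of $G_i$ on type $a$.

**Step 1: The confusion matrices.** Fix a PLF and drop its index, writing $A_a$ for column $a$. Let $\nu_a$ and $u$ be the uniform distributions on $N_a$ and $T$. For each type outside an opposite pair, beating chance gives

$$A_a=u+\rho_a(\nu_a-u),\qquad\rho_a>0 .$$

With $r_a=\rho_a/\rho_a'$, we obtain $A_a=r_aA_a'+(1-r_a)u$.

If $u$ lies in the span of the $\nu_a$, regularity makes it a convex combination $\sum_{b\in B}\theta_b\nu_b$ with all $\theta_b>0$. Each $N_b$ is a proper subset of $T$. Hence $|B|\ge2$, with equality exactly when the PLF has an opposite pair, which is then $B$. There are three cases.

*Case I: $u$ is outside the span.* The vectors $u$ and $\nu_a$ are independent, so $A$ and $A'$ are injective. If $A_a$ is a combination of columns of $A'$, comparing coefficients shows that it is a multiple of $A'_a$. Both are probability vectors, so $A_a=A_a'$.

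*Case II: $|B|\ge3$.* We have $u=\sum_bw_bA_b'$, where $w$ is the probability vector on $B$ proportional to $\theta_b/\rho_b'$. So the columns of $A'$ span all the $\nu_a$, as do those of $A$. Both matrices are injective, and $A=A'g$ with

$$g_{ba}=r_a1[a=b]+w_b(1-r_a). \tag{5}$$

Exchanging the models shows that $g^{-1}$ has the same form, with $1/r_a$ in place of $r_a$ and another probability vector with support $B$.

*Case III: $B=\{0,1\}$.* Condition (1) implies $f_0+f_1>1$. Hence $A_0,A_1$ and $A_0',A_1'$ are both bases for the span of $\nu_0,\nu_1$, which contains $u$. Again both matrices are injective and $A=A'g$. The block of $g$ on $B$ is

$$\frac1{\alpha_0'+\alpha_1'-1}\begin{pmatrix}\alpha_0+\alpha_1'-1&\alpha_1'-\alpha_1\\\alpha_0'-\alpha_0&\alpha_0'+\alpha_1-1\end{pmatrix}. \tag{6}$$

In Cases II and III, $g$ has a positive diagonal and its columns sum to one. Each row outside $B$ has only its diagonal entry.

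**Step 2: Only opposite types can be ambiguous.** Let $U_i$ and $U_i'$ be the types used by $\pi$ and $\pi'$. By (4) and (F1), $A_i\mathbb R^{U_i}=A_i'\mathbb R^{U_i'}$. So there are invertible maps $g_i:\mathbb R^{U_i}\to\mathbb R^{U_i'}$ with $A_i=A_i'g_i$ on $\mathbb R^{U_i}$, and $\pi'=(\bigotimes g_i)\pi$. By Theorem 3, every $g_i$ is scaled orthogonal.

In Case I, $g_i$ is the identity. In the other cases, it is the restriction of the matrix $g$ from Step 1, whose positive diagonal gives $U_i=U_i'$. If a row of a scaled orthogonal matrix has only one nonzero entry, so does the column of that entry. Thus $ge_a=e_a$ for all $a\in U_i\setminus B$.

In Case II, suppose that $r_a\neq1$ for some $a\in U_i\cap B$. Column $a$ of (5) is nonzero throughout $B$, so $B\subseteq U_i$. The inverse of an orthogonal matrix is its transpose, so $g_{cb}$ and $(g^{-1})_{bc}$ have the same sign for $b,c\in U_i$. By (5),

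$$\operatorname{sign}(1-r_b)=-\operatorname{sign}(1-r_c)\quad\text{for all distinct } b,c\in B .$$

This is impossible when $|B|\ge3$ and $r_a\neq1$. So $g_i$ is the identity.

In Case III, $g_i$ is the identity unless $\{0,1\}\subseteq U_i$ and the block (6) is scaled orthogonal with no zero entry. Call such a PLF *ambiguous*. Its $g_i$ is the direct sum of (6) and an identity matrix.

**Step 3: Safe floors exclude ambiguity.** Suppose that some PLF is ambiguous. Choose a signature $c$ in the support of $\pi$ whose type for that PLF is $0$ or $1$. Let $I$ be the set of ambiguous $i$ with $c_i\in\{0,1\}$. Restrict $\pi$ and $\pi'$ to the signatures that lie in $\{0,1\}$ on $I$ and agree with $c$ elsewhere.

The restrictions are nonnegative coded tensors related by the blocks (6). After rescaling, Lemma 3 applies. So for some PLF, the block (6) rescales to an orthogonal matrix with entries $\pm1/\sqrt2$. The ratio $g_{01}g_{10}/(g_{00}g_{11})$ is unchanged by rescaling, and therefore equals $-1$.

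The differences $x=\alpha_0-\alpha_0'$ and $y=\alpha_1'-\alpha_1$ then have the same nonzero sign. Exchanging the models if necessary, assume that both are positive. With $z=\alpha_0'+\alpha_1-1>0$, the ratio condition becomes $xy=z(x+y+z)$, or

$$\Big(1+\frac zx\Big)\Big(1+\frac zy\Big)=2 .$$

But $x\le1-\alpha_0'$ and $y\le1-\alpha_1$, so the left side is at least

$$\frac{\alpha_1}{1-\alpha_0'}\cdot\frac{\alpha_0'}{1-\alpha_1}\ >\ \frac{f_0f_1}{(1-f_0)(1-f_1)}\ \ge\ 2 .$$

This contradiction shows that every $g_i$ is the identity. Hence $\pi=\pi'$, and $\alpha_{ia}=\alpha'_{ia}$ for all $a\in U_i$. ∎

Before the last display, the proof needs only $f_0+f_1\ge1$ in place of (1). By Lemma 3, this weaker condition suffices unless there are three PLFs, any two of which exhibit all four combinations of their opposite types. Detectors that follow a common tree never do.

## D PROOFS OF COROLLARY 1 AND THEOREM 4

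*Proof of Corollary 1.* We first show that $\Theta\mapsto P_\Theta(G)$ has an injective differential on $\mathcal K$. Suppose that the direction $(\dot\pi,\dot\alpha,\dot\beta)$ lies in its kernel. The abstention rates give $\dot\beta=0$, so the derivative of $(\bigotimes_jA_j)\pi$ vanishes.

Fix a signature $c$ and an index $i$. Apply a left inverse of $A_j$ in every coordinate $j\neq i$, and evaluate that coordinate at $c_j$. Each term of the derivative differentiates at most one matrix, and every other signature differs from $c$ in at least two coordinates besides $i$. So only $c$ contributes, and $\pi(c)\dot A_ie_{c_i}$ is a multiple of $A_ie_{c_i}$. The entries of the first vector sum to zero and those of the second sum to one. Thus $\dot A_ie_{c_i}=0$. It follows that $\dot\alpha=0$, and then that $\dot\pi=0$.

There is therefore a constant $\kappa>0$ with $\|P_\Theta-P_{\Theta'}\|_1\ge\kappa\|\Theta-\Theta'\|$ on $\mathcal K$. Otherwise, take a convergent sequence of pairs along which the ratio tends to zero. The two limits coincide by Theorem 1, and a limit of the normalized differences lies in the kernel of the differential.

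Let $M$ be the number of vote patterns. The likelihood maximizer satisfies

$$\mathrm{KL}(\hat P\|P_{\hat\Theta})\le\mathrm{KL}(\hat P\|P_\Theta)\le\chi^2(\hat P\|P_\Theta),$$

and the last quantity has expectation at most $M/m$. Pinsker's inequality and the triangle inequality give $\mathbb E\|P_{\hat\Theta}-P_\Theta\|_1^2\le8M/m$. Take $C=8M/\kappa^2$. ∎

*Proof of Theorem 4.* The $\Pi_F$ are commuting orthogonal projections. In a common eigenbasis, $\hat Z$ is a nonnegative combination of exponentials of linear functions, so it is convex.

The vote distribution is $P=A\pi$, where $A=\exp\big(-\sum_Fs_F^*(I-\Pi_F)\big)$ and $\|A^{-1}\|\le1/p_0$. We have $\mathbb E\|\hat P-P\|_2^2\le1/m$, and changing one sample moves $\hat P$ by at most $\sqrt2/m$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$\|\hat P-P\|_2\le\frac{1+\sqrt{\log(1/\delta)}}{\sqrt m}.$$

Assume this event. Since $\|\pi\|_2\ge k^{-1/2}$, the bound on $m$ gives

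$$v:=\frac{A^{-1}\hat P}{\|\pi\|_2}=\psi+\xi,\qquad\psi=\frac\pi{\|\pi\|_2},\qquad\|\xi\|_2\le\eta:=\frac\varepsilon{6L}.$$

The matrix $e^{K(s^*)}$ is a positive multiple of $A^{-1}$. Thus $\hat Z(s^*+t)$ is a fixed positive multiple of $\|e^Hv\|^2$, where $H=K(t)$ and $\|H\|\le\|t\|_1$.

The matrix $H$ is hollow and connects only points within Hamming distance $\ell$. So $\langle\psi,H\psi\rangle=0$. Consider a point obtained from a signature $c$ by changing exactly the coordinates in $D$, where $1\le|D|\le\ell$. No other signature is within distance $\ell$ of it. The value of $H\psi$ there is $-\psi(c)b_D$, where $b_D=\sum_{F\supseteq D}t_F/q_F$. Hence $h:=\|H\psi\|\ge\|b\|_2$.

Möbius inversion gives $t_F/q_F=\sum_{D\supseteq F}(-1)^{|D|-|F|}b_D$. There are at most $n^\ell$ sets $D$, so

$$\|t\|_1\le(2q)^\ell\|b\|_1\le Lh .$$

Now suppose that $\|t\|_1=\varepsilon$. Then $h\ge6\eta$ and $\|H\|\le1/2$. Using $e^{2x}\ge1+2x+x^2$ for $|x|\le1/2$, we obtain

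$$\|e^Hv\|^2-\|v\|^2\ \ge\ 2\langle v,Hv\rangle+\|Hv\|^2\ \ge\ -4\eta h-\eta^2+(h-\eta/2)^2\ >\ 0 .$$

So $\hat Z$ exceeds $\hat Z(s^*)$ on the whole boundary of the $\ell_1$ ball of radius $\varepsilon$ around $s^*$. By convexity, its minimum is attained, and only inside that ball. ∎
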